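# On the Limits of Mixed Frequency Specification Tests without Exogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable tests of time averaging against mixed data sampling (MIDAS) weights are usually derived for an exogenous regressor. We determine how much power survives when exogeneity is dropped. The setting is a stationary Gaussian model with known bounds on the slope and the spectra, $T$ low-frequency observations, frequency ratio $m$, and weights that decline steadily at a rate $\theta$. If the spectrum of the regressor and its cross-spectrum with the error have smoothness $s\ge0$, then, for a relevant regressor, the smallest detectable $\theta$ has the exact order
$$\max\{T^{-1/2},\,T^{-(s+1)/(2s+3)}m^{-s/(2s+3)}\},$$
uniformly in $m$. Root-$T$ power is thus possible if and only if $T=O(m^{2s})$, and unrestricted dependence between regressor and error leads to the rate $T^{-1/3}$. The lower bound applies to all tests and needs only an i.i.d. predetermined regressor. We also find the exact order of the smallest $\theta$ that instruments confined to $L$ periods can resolve. For $s=0$ and i.i.d. alternatives, we derive the asymptotic power envelope, which depends on the cubes of the Fourier coefficients of the weights.

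*Key words*: Mixed data sampling; time averaging; instrumental variable; feedback; minimax lower bound; power envelope.

## 1 Introduction

A low-frequency series is often modeled as an aggregate of an unobserved high-frequency series. Time averaging gives equal weights to all dates within a period, while the MIDAS model (Ghysels et al., 2004) lets the weights follow a parametric curve. Several tests help choose between the two. Andreou et al. (2010) proposed a Durbin-Wu-Hausman (DWH) test, Miller (2018) proposed variable addition tests, and Groenvik and Rho (2018) gave a self-normalized version.

Liu and Rho (2018) studied which instruments the DWH test should use. They recommended two weighted averages of the regressor over the current period, and justified this choice for a large frequency ratio. Their regressor and error are i.i.d. or AR(1) processes, uncorrelated with each other at all leads and lags. More general data generating processes were left for later work.

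The absence of correlation is a substantial restriction. If today's error affects tomorrow's regressor, a flat average can look like a MIDAS aggregate. A test designed to detect correlation with the error then has two possible reasons to reject. It is not obvious that any instruments can tell them apart.

In this paper, we show how far exogeneity can be relaxed, and at what cost. Time averaging remains testable under arbitrary dependence between a jointly stationary Gaussian regressor and error whose spectra obey known bounds. The best rate, however, falls from $T^{-1/2}$ to $T^{-1/3}$. When the dependence decays, a large frequency ratio restores the root-$T$ rate, and we find the order of the ratio that is needed. Below that order, the number of periods spanned by the instruments must grow. To our knowledge, neither the optimal rate nor the power envelope was known for this problem.

Several ingredients are classical. Sims (1971) and Geweke (1978) described how temporal aggregation distorts dynamic relations. Anderson et al. (2016) studied identification in mixed frequency vector autoregressions with a known aggregation scheme. The zeros of the transfer function of a flat average are used to identify motion blur (Cannon, 1976), and they govern the aggregation of seasonal series (del Barrio Castro et al., 2019). Our taper is of the flat-top type of Politis and Romano (1995). Reading an optimal bias-aware procedure off a least favorable pair follows Donoho (1994) and Armstrong and Kolesár (2018).

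Section 2 gives the optimal rate and the limits of instruments with a bounded span. Section 3 gives the power envelope. All proofs are in the appendix.

We use the following notation. Let $\iota=\sqrt{-1}$. For a sequence $a$ on the integers, $\hat a(\omega)=\sum_j a_je^{-\iota j\omega}$ and $(a*x)_i=\sum_ja_jx_{i-j}$. Weights $w=(w_0,\dots,w_{m-1})$ are nonnegative, sum to one, and are extended by zero. The flat weights are $w^0=(1/m,\dots,1/m)$, where $m\ge2$. The cross-spectral density $f_{ux}$ is the transform of $j\mapsto\operatorname{Cov}(u_i,x_{i-j})$, and $f_x=f_{xx}$, so standard white noise has spectral density one. The uniform distance from $f$ to the trigonometric polynomials of degree less than $n$ is $\mathcal E_n(f)$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The standard normal distribution function is $\Phi$, and $\kappa_\alpha=\Phi^{-1}(1-\alpha)$ for a fixed level $\alpha\in(0,1/2)$.

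## 2 Choice of Instrumental Variables and the Optimal Rate

As in Liu and Rho (2018), the response aggregates a latent high-frequency regression:
$$
y_i^*=\beta_0+\beta_1x_i+u_i,\qquad y_t=\sum_{j=0}^{m-1}w_j(\theta)\,y^*_{tm-j}. \tag{1}
$$
We observe $y_1,\dots,y_T$ and $x_1,\dots,x_{mT}$. Period $t$ consists of $y_t$ and $x_{(t-1)m+1},\dots,x_{tm}$. Its time average is $x_t^A=(w^0*x)_{tm}$. The null hypothesis is $\theta=0$, which gives $w=w^0$ under the following assumption.

**Assumption 1.** There is a constant $K\ge1$ such that, for $0\le\theta\le2$ and $1\le j\le m-1$,
$$\theta/K\le m^2\{w_{j-1}(\theta)-w_j(\theta)\}\le K\theta .$$

This covers the family $w_j\propto\{2-(j+1)/m\}^{4\theta}$ of Liu and Rho and the exponential Almon family $w_j\propto e^{-\theta j/m}$, with an absolute constant $K$. In both, $mw_j\in[2^{-8},2^8]$ and $\log(w_{j-1}/w_j)\in[\theta/m,4\theta/m]$.

**Assumption 2.** For given $s\ge0$ and $B\ge2$:

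(a) $(x_i,u_i)$ is jointly stationary and Gaussian, $Eu_i=0$, $f_x\le1$, $f_u\le1$, and $|\beta_1|\le B$;

(b) $\mathcal E_n(f_x)\le Bn^{-s}$ and $\mathcal E_n(f_{ux})\le Bn^{-s}$ for all $n\ge1$.

Part (a) says that bounds on the two spectra are known and have been scaled to one. Part (b) holds if the autocovariances of $x$ and the cross-covariances, weighted by $(1+|j|)^s$, each have absolute sum at most $B$. After rescaling, the Gaussian AR(1) designs of Liu and Rho satisfy it for every $s$, with a suitable $B$. For $s=0$, part (b) follows from part (a), so the dependence between $x$ and $u$ is unrestricted.

Let $\mathcal H_s$ be the set of laws that satisfy Assumption 2 with $\theta=0$. The next assumption makes the regressor relevant. It is used only under the alternative, and it also allows endogeneity.

**Assumption 3.** The covariances $\gamma_j=\operatorname{Cov}(y_i^*,x_{i-j})$ satisfy $|\hat\gamma(2\pi/m)|\ge1/B$ and $\sum_{|j|>n}|\gamma_j|\le\epsilon_n$ for all $n\ge1$, where $\epsilon_n\downarrow0$ is a given sequence.

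Our lower bounds involve only very simple laws. The *benchmark* $Q_\theta(\beta,\sigma^2)$ is model (1) with $\beta_0=0$, $\beta_1=\beta$, and independent i.i.d. sequences $x_i\sim N(0,1)$ and $u_i\sim N(0,\sigma^2)$. It is an instance of the model of Liu and Rho.

A *feedback null* is a member of $\mathcal H_s$ in which $x$ and $u$ are each i.i.d., and $u_i$ is independent of $(x_i,x_{i-1},\dots;u_{i-1},u_{i-2},\dots)$. It departs from their model only in that the regressor is predetermined rather than strictly exogenous.

To see the difficulty, take a feedback null with $\operatorname{Var}(x_i)=1$ whose only nonzero cross-covariance is $\operatorname{Cov}(u_i,x_{i+1})=a$. The coefficients of $y_t$ on the regressors of period $t$ are $(\beta_1+a,\dots,\beta_1+a,\beta_1)/m$, which are not flat.

Some restrictions do survive. The sequence $j\mapsto\operatorname{Cov}(y_t,x_{tm-j})$ has transform $\hat w\hat\gamma$, and
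$$
\hat w^0(\omega)=\frac{1-e^{-\iota m\omega}}{m(1-e^{-\iota\omega})} \tag{2}
$$
vanishes at $2\pi k/m$ for $k=1,\dots,m-1$. A bounded $\hat\gamma$ cannot remove these zeros. This suggests instruments that concentrate near one of them.

Put
$$
\ell=\max\{1,(T/m^{2s})^{1/(2s+3)}\},\qquad
\rho=\sqrt{\ell/T}=\max\Big\{T^{-\frac12},\;T^{-\frac{s+1}{2s+3}}\,m^{-\frac{s}{2s+3}}\Big\}.
$$
Fix a three times continuously differentiable $\phi:\mathbb R\to[0,1]$ that equals one on $[-2,2]$ and zero outside $(-3,3)$. Let $L_0$ be the least positive integer with $\epsilon_{L_0}\le(8\pi K^2B)^{-1}$. The positive constants $c$, $C$, $C_1$ and $T_0$ below depend only on $s,\alpha,K,B,(\epsilon_n)$ and $\phi$. The values of $c$ and $C$ may change from line to line.

**Algorithm 1** [Tapered seasonal instruments]

1. Set $L=\max\{L_0,\lceil\ell\rceil\}$. For $3L<t\le T-3L$, compute
$$
z_t=(v*x)_{tm},\qquad v_j=\phi\big(j/(Lm)\big)\,e^{-2\pi\iota j/m}. \tag{3}
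$$
The real and imaginary parts of $z_t$ are the two instruments.
2. Let $S$ be the sample covariance of $z_t$ and $y_t$ over these $t$. Reject if $|S|>C_1\rho$.

**Theorem 1.** *Suppose Assumption 1 holds. There are $c,C,C_1,T_0$ such that the following hold for all $m\ge2$ and $T\ge T_0$.*

*(a) If a test rejects with probability at most $\alpha$ under every feedback null in $\mathcal H_s$, then its power against $Q_\theta(1,1/2)$ is at most $2\alpha$ for all $\theta\le c\rho$.*

*(b) Algorithm 1 rejects with probability at most $\alpha$ under every law in $\mathcal H_s$. Its power is at least $1-\alpha$ whenever $C\rho\le\theta\le2$ and Assumptions 2 and 3 hold.*

The benchmark in (a) satisfies Assumptions 2 and 3, so $\rho$ is the minimax separation rate. It is of order $T^{-1/2}$ exactly when $T=O(m^{2s})$. For $s=0$ it equals $T^{-1/3}$, however large $m$ is. The exponent $(s+1)/(2s+3)$ is the familiar one for estimating a function of smoothness $s+1$ at a point. The zero in (2) supplies the extra order.

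The instruments (3) use leads and lags from other periods. The next theorem shows what is possible when their span is limited. Define
$$r_L=L^{-1}(Lm)^{-s}.$$

**Theorem 2.** *Suppose Assumption 1 holds. There are $c,C$ such that the following hold for all integers $m\ge2$ and $L\ge1$.*

*(a) If $\theta\le c\,r_L$, there is a feedback null in $\mathcal H_s$ under which every $L$ consecutive periods have exactly the same joint distribution as under $Q_\theta(1,1/2)$.*

*(b) If $C\,r_L\le\theta\le2$, no law in $\mathcal H_s$ has this property. In fact, the covariance between $y_t$ and a linear instrument spanning at most $L$ periods separates $Q_\theta(1,1/2)$ from $\mathcal H_s$.*

**Remark 1.** Fix $m$, $L$ and $0<\theta\le c\,r_L$. The two laws in Theorem 2(a) are finitely dependent, so sample moments involving at most $L$ consecutive periods have the same limits under both. If a DWH contrast or an added-variable coefficient built from these moments has a nonzero limit under the benchmark, it has that same limit under a true null. Dividing it by a standard error that tends to zero gives a test whose size tends to one.

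The case $L=1$ covers the instruments of Liu and Rho and every other choice from the current period. For such instruments, the best possible resolution is of order $m^{-s}$.

**Remark 2.** Theorem 1 does not extend to the end-of-period null $(1,0,\dots,0)$, whose transform has no zeros. If $y^*$ has spectral density at most one, so does $w*y^*$, for any weights $w$. The data then follow an end-of-period model exactly, with slope zero and the centered $w*y^*$ as the error. This model satisfies Assumption 2 with $s=0$.

## 3 The Asymptotic Power Envelope

For $s=0$, the rate can be sharpened to an exact bound on power. We consider the alternative $Q_\theta(\beta,1)$, which is the i.i.d. simulation design of Liu and Rho. Write $w=w(\theta)$ and $d=w-w^0$, and define
$$
\delta_T^2=\frac{2\beta^3T}{3\pi}\sum_{k=1}^{m-1}m\sin\Big(\frac{\pi k}{m}\Big)\Big|\hat w\Big(\frac{2\pi k}{m}\Big)\Big|^3. \tag{4}
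$$

At frequency $\omega$, endogeneity can imitate any departure of modulus up to $|\hat w^0(\omega)|$. The optimal instrument keeps only the excess. Its real coefficients $h$ and its worst-case bias $\mu_T$ are given by
$$
\hat h=\beta\hat d\,\Big(1-\frac{|\hat w^0|}{\beta|\hat d|}\Big)_+,\qquad
\mu_T=\frac{Tm}{2\pi}\int_{-\pi}^{\pi}|\hat h\,\hat w^0|\,d\omega, \tag{5}
$$
with $\hat h=0$ where $\hat d=0$. Below, $\bar x$ and $\bar y$ are sample means.

**Algorithm 2** [Point-optimal instrument]

1. For $t=1,\dots,T$, compute $z_t=\sum_{i=1}^{mT}h_{tm-i}(x_i-\bar x)$ and the residuals $R_t(b)=y_t-\bar y-b(x_t^A-\bar x)$.
2. Collect the slopes compatible with the bound on the error spectrum,
$$\mathcal I=\Big\{b\in\mathbb R:\ \frac mT\sum_tR_t(b)^2\le1+T^{-1/4}\Big\}.$$
3. With $S(b)=m\sum_tz_tR_t(b)$, reject if $\inf_{b\in\mathcal I}S(b)>\mu_T+\kappa_\alpha\delta_T$.

**Theorem 3.** *Suppose Assumption 1 holds, and fix $\beta\in(0,B]$. Let $T\to\infty$, and let $m=m_T\ge2$ and $\theta=\theta_T$ be any sequences with $\delta_T\to\delta\in(0,\infty)$.*

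*(a) Every sequence of tests with asymptotic size at most $\alpha$, uniformly over $\mathcal H_0$, satisfies*
$$\limsup_{T\to\infty}\ \{\text{power against }Q_\theta(\beta,1)\}\le\Phi(\delta-\kappa_\alpha).$$
*This remains true if size is controlled only over the members of $\mathcal H_0$ in which $\beta_1=\beta$ and each of $x$ and $u$ is i.i.d. $N(0,1)$.*

*(b) Algorithm 2 has asymptotic size at most $\alpha$, uniformly over $\mathcal H_0$, and its power against $Q_\theta(\beta,1)$ tends to $\Phi(\delta-\kappa_\alpha)$.*

*(c) For the exponential Almon weights $w_j\propto e^{-\theta j/m}$,*
$$\delta_T^2=\frac{(1-m^{-2})\,T(\beta\theta)^3}{36\pi}+o(1).$$

**Remark 3.** If exogeneity is known, the test that adds the regressor $(d*x)_{tm}$ has, to first order, the noncentrality $T\beta^2m\|d\|_2^2$. For the weights in (c), this is $(1-m^{-2})T(\beta\theta)^2/12$ to first order. Giving up exogeneity therefore multiplies the noncentrality by $\beta\theta/(3\pi)$. This factor is the same for every frequency ratio.

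## 4 Conclusion

We have determined the cost of dropping exogeneity from tests of time averaging in a stationary Gaussian model. Two instruments suffice to attain the optimal rate. Root-$T$ power requires $T=O(m^{2s})$, which gives a precise meaning to a "large enough" frequency ratio. For a fixed ratio, feedback can exactly imitate sufficiently small MIDAS effects over any fixed number of periods.

The results treat $s$ and the bounds in the assumptions as known. The constant in Algorithm 1 has not been optimized, and Algorithm 2 is tuned to a specified alternative. Their role here is to show that the lower bounds are attained, and we make no claim about their finite sample performance.

## Appendix A. Auxiliary Lemmas

Throughout the appendix, $w=w(\theta)$, $d=w-w^0$, and $\nu=m\|w\|_2^2=1+m\|d\|_2^2$.

**Lemma 1.** *Under Assumption 1,*
$$V:=m\sum_{j\in\mathbb Z}|d_j-d_{j-1}|\le2K\theta,\qquad m\|d\|_\infty\le K\theta,\qquad|\hat w(2\pi/m)|\ge\frac{\theta}{2\pi K}.$$
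*In particular, $\|d\|_1\le K\theta$ and $\nu-1\le K^2\theta^2$.*

*Proof.* On $\{0,\dots,m-1\}$, the sequence $d$ decreases and sums to zero. Hence $V=2m(w_0-w_{m-1})$ and $\|d\|_\infty\le w_0-w_{m-1}\le K\theta/m$. Summation by parts gives
$$
|\hat w(2\pi/m)|\ge\sum_{j=0}^{m-1}w_j\sin\frac{(2j+1)\pi}{m}
=\sum_{k=1}^{m-1}(w_{k-1}-w_k)\frac{\sin^2(\pi k/m)}{\sin(\pi/m)}
\ge\frac{\theta}{Km^2}\cdot\frac m2\cdot\frac m\pi.\qquad\square
$$

**Lemma 2.** *(a) Let $U,W$ be centered, jointly Gaussian vectors of equal length. Then*
$$\operatorname{Var}(U'W)=\operatorname{tr}(\Sigma_U\Sigma_W)+\operatorname{tr}(\Sigma_{UW}^2)\le2\operatorname{tr}(\Sigma_U\Sigma_W).$$
*If, along a sequence, $\|\Sigma_U\|\|\Sigma_W\|\to0$ and the variance tends to $\sigma^2<\infty$, then $U'W-EU'W\xrightarrow{d}N(0,\sigma^2)$.*

*(b) The total variation distance between $N(0,I+D)$ and $N(0,I)$ is at most $2\|D\|_F$.*

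*(c) Suppose $\|D\|\to0$ and $\limsup\|D\|_F^2/2\le\delta^2$. A test with asymptotic level $\alpha$ under $N(0,I+D)$ has asymptotic power at most $\Phi(\delta-\kappa_\alpha)$ under $N(0,I)$.*

*Proof.* These facts are standard. Let $\zeta$ denote a standard normal vector.

For (a), write $U=M_1\zeta$, $W=M_2\zeta$ and $M=M_1'M_2$. Then $U'W=\zeta'M\zeta$ has variance $\|M\|_F^2+\operatorname{tr}(M^2)\le2\|M\|_F^2$, which is the stated formula. After centering, it is distributed as $\sum_i\tau_i(\zeta_i^2-1)$ with $\max_i\tau_i^2\le\|\Sigma_U\|\|\Sigma_W\|$. Lyapunov's theorem gives the limit when $\sigma^2>0$, and Chebyshev's inequality gives it when $\sigma^2=0$.

For (b), let $\tau_i$ be the eigenvalues of $D$. We may assume $\|D\|_F\le1/2$. The Kullback-Leibler divergence is $\frac12\sum_i\{\tau_i-\log(1+\tau_i)\}\le\frac12\|D\|_F^2$, and Pinsker's inequality applies.

For (c), pass to a subsequence with $\|D\|_F^2/2\to\delta_0^2\le\delta^2$. If $\delta_0=0$, use (b). Otherwise, under $N(0,I+D)$ the log-likelihood ratio is distributed as $\frac12\sum_i\{\log(1+\tau_i)-\tau_i\zeta_i^2\}$, which converges to $N(-\delta_0^2/2,\delta_0^2)$. Le Cam's third lemma and the Neyman-Pearson lemma bound the power by $\Phi(\delta_0-\kappa_\alpha)$. $\square$

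## Appendix B. Feedback That Imitates MIDAS Weights

The following construction makes a flat average reproduce the covariances $w_j$ within the current period. It compensates with small covariances spread over $L$ later periods.

**Lemma 3.** *Let $L\ge1$ be an integer, let $\theta\le c\,r_L$ with $c$ small enough, and put*
$$q_j=\frac1L\sum_{l=L}^{2L-1}d_{j+lm}.$$
*There is a centered feedback null $P\in\mathcal H_s$ under which each of the sequences $(x_i)$ and $(y_t)$ has the same law as under $Q_\theta(1,1/2)$, and*
$$\operatorname{Cov}_P(y_t,x_{tm-j})=w_j-q_j\quad\text{for all }j\in\mathbb Z. \tag{6}$$

*Proof.* Define
$$g_j=-\frac mL\sum_{l=L}^{2L-1}\sum_{k=1}^{l}(d_{j+km}-d_{j+km-1}).$$
The convolution of $w^0$ with the sequence $m(d_j-d_{j-1})$ is $d_j-d_{j-m}$. Thus the inner sum telescopes after convolution with $w^0$, and
$$w^0*g=d-q. \tag{7}$$
The support of $g$ lies in $(-2Lm,0]$. By Lemma 1, for small $c$,
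$$\|g\|_1\le2LV\le4KL\theta\le\tfrac14(2Lm)^{-s}.$$

Let $P$ be the centered Gaussian law with flat weights and
$$
\beta_1=1+g_0,\qquad f_x=1,\qquad f_u=\sigma^2:=\tfrac32\nu-1+g_0^2,\qquad f_{ux}(\omega)=\sum_{j<0}g_je^{-\iota j\omega}.
$$
For small $c$ we have $\sigma^2\in[1/2,1]$. Since $|f_{ux}|\le1/4$, the spectral matrix is positive definite, so $P$ exists and satisfies Assumption 2(a).

For $n\le2Lm$ we have $\mathcal E_n(f_{ux})\le\|g\|_1\le n^{-s}$, and for larger $n$ we have $\mathcal E_n(f_{ux})=0$. Hence $P\in\mathcal H_s$. Both $x$ and $u$ are i.i.d., and $\operatorname{Cov}(u_i,x_{i-j})=0$ for $j\ge0$. So $P$ is a feedback null.

Under $P$, $\gamma_j=1\{j=0\}+g_j$. Therefore $w^0*\gamma=w-q$ by (7), which is (6).

It remains to find the law of $(y_t)$. The sum of $q_j$ over any period is zero, so $m\operatorname{Cov}(y_t,x^A_{t'})=1\{t=t'\}$. Write $y_t=\beta_1x_t^A+u_t^A$ with $u_t^A=(w^0*u)_{tm}$. Then $m\operatorname{Cov}(u^A_t,x^A_{t'})=-g_01\{t=t'\}$, and
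$$m\operatorname{Cov}(y_t,y_{t'})=(\beta_1^2-2\beta_1g_0+\sigma^2)\,1\{t=t'\}=\tfrac32\nu\,1\{t=t'\}.$$
This agrees with $Q_\theta(1,1/2)$. $\square$

*Proof of Theorem 2(a).* Under the benchmark, $\operatorname{Cov}(y_t,x_{tm-j})=w_j$. If $q_j\ne0$, then $x_{tm-j}$ lies in one of the periods $t+L,\dots,t+2L-1$. On any $L$ consecutive periods, the benchmark and the law in Lemma 3 are therefore centered Gaussian with equal covariances. $\square$

*Proof of Theorem 1(a).* Let $Q=Q_\theta(1,1/2)$ with $\theta\le c\rho$. We choose a feedback null $P$ in each of two cases.

If $T>m^{2s}$, then $\rho=\ell^{-1}(\ell m)^{-s}$. Take $L=\lfloor\ell\rfloor$, so that $\theta\le c\,r_L$, and let $P$ and $q$ be as in Lemma 3. The $L$ shifts of $d$ that make up $q$ have disjoint supports. Thus
$$Tm\|q\|_2^2=Tm\|d\|_2^2/L\le K^2c^2\ell/L\le2K^2c^2.$$

If $T\le m^{2s}$, then $\rho=T^{-1/2}$. Take $P=Q_0(1,\frac32\nu-1)$, which is a feedback null for small $c$. The sequences $(x_i)$ and $(y_t)$ again have the same laws as under $Q$, and (6) holds with $q=d$. Here $Tm\|q\|_2^2\le K^2c^2$.

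In both cases, let $\Sigma_P$ and $\Sigma_Q$ be the covariance matrices of $(x_1,\dots,x_{mT},\sqrt m\,y_1,\dots,\sqrt m\,y_T)$. Only their off-diagonal blocks differ, so
$$\|\Sigma_P-\Sigma_Q\|_F^2\le2Tm\|q\|_2^2\le4K^2c^2.$$
The linear map that replaces each $\sqrt m\,y_t$ by $\sqrt m\{y_t-(w*x)_{tm}\}$ has norm at most $1+\sqrt\nu$. Under $Q$, its output has covariance at least $I/2$. Hence $\|\Sigma_Q^{-1}\|\le2(1+\sqrt\nu)^2$.

Apply Lemma 2(b) with $D=\Sigma_Q^{-1/2}(\Sigma_P-\Sigma_Q)\Sigma_Q^{-1/2}$. The total variation distance between the two laws of the sample is at most $8(1+\sqrt\nu)^2Kc$. This is at most $\alpha$ for small $c$, and the claim follows. $\square$

## Appendix C. Verification of the Tapered Instruments

For a finitely supported $v$ and $z_t=(v*x)_{tm}$,
$$
\operatorname{Cov}(z_t,y_t)=\sum_k\gamma_k\,p_k(w^0)+\sum_k\gamma_k\,p_k(d),\qquad p_k(a):=\sum_{j=0}^{m-1}a_jv_{k+j}. \tag{8}
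$$
Suppose $p_k(w^0)=0$ for $|k|\le n$. Subtracting a trigonometric polynomial of degree less than $n$ from $\hat\gamma=\beta_1f_x+f_{ux}$ then leaves the first sum unchanged. By Parseval's identity and Assumption 2,
$$
\Big|\sum_k\gamma_k\,p_k(w^0)\Big|\le\frac{B(B+1)}{n^{s}}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}\big|\widehat{p(w^0)}\big|\,d\omega. \tag{9}
$$

**Lemma 4.** *Suppose Assumptions 1 and 2 hold, and let $v$ be as in (3), for any integer $L\ge1$.*

*(a) $\big|\sum_k\gamma_kp_k(w^0)\big|\le Cr_L$.*

*(b) If Assumption 3 holds and $L\ge L_0$, then $\big|\sum_k\gamma_kp_k(d)\big|\ge\theta/(4\pi KB)$.*

*(c) If $L\le T/12$, then $E|S-\operatorname{Cov}(z_t,y_t)|\le C\sqrt{L/T}$.*

*Proof.* Put $n=Lm$. For $|k|\le n$ and $0\le j<m$, we have $\phi((k+j)/n)=1$. So, for $a\in\{w^0,d\}$,
$$p_k(a)=e^{-2\pi\iota k/m}\,\hat a(2\pi/m)\qquad(|k|\le n). \tag{10}$$

(a) By (2) and (10), the bound (9) applies. Since $\sum_{j=0}^{m-1}e^{-2\pi\iota j/m}=0$,
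$$
\psi_k:=e^{2\pi\iota k/m}p_k(w^0)=\frac1m\sum_{j=0}^{m-1}e^{-2\pi\iota j/m}\Big\{\phi\Big(\frac{k+j}n\Big)-\phi\Big(\frac kn\Big)\Big\}.
$$
This sequence vanishes for $|k|\ge4n$. It is bounded by $\|\phi'\|_\infty/L$, and its second differences are bounded by $\|\phi'''\|_\infty/(Ln^2)$. Therefore
$$|\hat\psi(\omega)|\le CL^{-1}\min\{n,(n\omega^2)^{-1}\}\qquad(|\omega|\le\pi).$$
The integral of this bound is at most $C/L$. As $\hat\psi$ is a translate of $\widehat{p(w^0)}$, part (a) follows from (9).

(b) We have $\hat d(2\pi/m)=\hat w(2\pi/m)$, and $|p_k(d)|\le\|d\|_1$ for every $k$. By (10) and Lemma 1,
$$
\Big|\sum_k\gamma_kp_k(d)\Big|\ge|\hat w(2\pi/m)\,\hat\gamma(2\pi/m)|-2\epsilon_n\|d\|_1\ge\frac{\theta}{2\pi KB}-2K\theta\epsilon_{L_0}\ge\frac\theta{4\pi KB}.
$$

(c) The statistic $S$ does not depend on the means, so take them to be zero. Let $T'=T-6L\ge T/2$, and write $S=T'^{-1}\sum_tz_ty_t-\bar z\bar y$, with sums and means over the $T'$ periods used. The spectral density of $y^*$ is at most $(B+1)^2$, so $\|\Sigma_y\|\le(B+1)^2\nu/m$. Also, $E|z_t|^2\le\|v\|_2^2\le6Lm$.

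Lemma 2(a), applied to real and imaginary parts, bounds the variance of the first term of $S$ by $CL/T'$. For the second term,
$$E|\bar z\bar y|\le(6Lm)^{1/2}(\|\Sigma_y\|/T')^{1/2}\le C\sqrt{L/T'}.\qquad\square$$

*Proof of Theorem 1(b).* Algorithm 1 uses $\ell\le L\le C\ell\le CT^{1/3}$. Thus $L\le T/12$ for $T\ge T_0$, and $\sqrt{L/T}\le C\rho$. Since $\ell^{2s+3}m^{2s}\ge T$, we also have $r_L\le\rho$. By (8) and Lemma 4(a) and (c),
$$E\Big|S-\sum_k\gamma_kp_k(d)\Big|\le C\rho.$$
By Markov's inequality, we can choose $C_1$ so that the difference exceeds $C_1\rho$ in modulus with probability at most $\alpha$. Under the null $d=0$, which gives the size. By Lemma 4(b), the power is at least $1-\alpha$ when $\theta>8\pi KBC_1\rho$. $\square$

*Proof of Theorem 2(b).* First let $L\ge6$. Use (3) with $\lfloor L/6\rfloor$ in place of $L$. This instrument spans at most $L$ periods, including period $t$. By Lemma 4(a), $|\operatorname{Cov}(z_t,y_t)|\le Cr_L$ throughout $\mathcal H_s$. Under the benchmark, the covariance is $\hat w(2\pi/m)$, whose modulus is at least $\theta/(2\pi K)$. This proves the claim for $L\ge6$.

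For $L\le5$, $r_L$ is of order $m^{-s}$. If $m\le3$, the statement is vacuous for large $C$. If $m\ge4$, put $n=\lfloor m/4\rfloor\ge m/8$. Let $v_j=1$ for $n\le j<2n$, let $v_j=-1$ for $2n\le j<3n$, and let $v_j=0$ otherwise. This instrument lies within period $t$, and $p_k(w^0)=0$ for $|k|\le n$.

By the Cauchy-Schwarz inequality, the normalized integral in (9) is at most $\|w^0\|_2\|v\|_2\le1$. Hence $|\operatorname{Cov}(z_t,y_t)|\le Cm^{-s}$ on $\mathcal H_s$. Under the benchmark, the covariance is
$$\sum_{j=n}^{2n-1}(w_j-w_{j+n})\ge\frac{n^2\theta}{Km^2}\ge\frac\theta{64K}.\qquad\square$$

## Appendix D. Derivation of the Power Envelope

For $\lambda\in[-\pi,\pi]$ and $k=0,\dots,m-1$, write $\omega_k=(\lambda+2\pi k)/m$. For real square-summable $a$ and $b$, the sequences $\sqrt m(a*u)_{tm}$ and $\sqrt m(b*x)_{tm}$, indexed by $t$, have cross-spectral density
$$\sum_{k=0}^{m-1}\hat a(\omega_k)\overline{\hat b(\omega_k)}\,f_{ux}(\omega_k). \tag{11}$$
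Put $N_a(\lambda)=\sum_k|\hat a(\omega_k)|^2$, so that $(2\pi)^{-1}\int N_a=m\|a\|_2^2$. If $a$ is supported on $\{0,\dots,m-1\}$, the discrete Parseval identity gives $N_a\equiv m\|a\|_2^2$. In particular, $N_{w^0}=1$ and $N_d\le K^2\theta^2$.

**Lemma 5.** *Under Assumption 1, the following hold for small $\theta$, uniformly in $m$.*

*(a) $\hat h(\omega_k)=0$ if $k=0$ or $|\lambda|>C\theta$. Moreover, $N_h\le C\theta^2$ and*
$$\Big(\sum_k|\hat h(\omega_k)\hat w^0(\omega_k)|\Big)^2\le C\theta^2N_h(\lambda).$$

*(b) $Tm\|h\|_2^2=\delta_T^2+O(T\theta^4)$.*

*(c) $m\sum_j(1+|j|/m)^2h_j^2\le C\theta$.*

*Proof.* Let $J(\omega)=m(1-e^{-\iota\omega})\hat d(\omega)$. This trigonometric polynomial has degree at most $m$, and its coefficients have absolute sum $V$. So $|J|\le2K\theta$ and $|J'|\le2Km\theta$. For $k\ne0$, (2) and (5) give
$$
|\hat w^0(\omega_k)|=\frac{2|\sin(\lambda/2)|}{2m\sin(\omega_k/2)},\qquad
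|\hat h(\omega_k)|=\frac{\big(\beta|J(\omega_k)|-2|\sin(\lambda/2)|\big)_+}{2m\sin(\omega_k/2)}. \tag{12}
$$
The second expression vanishes for $|\lambda|>C\theta$. For $k=0$ and small $\theta$, we have $|\hat w^0(\omega_0)|\ge2/\pi>\beta\|d\|_1$, so $\hat h(\omega_0)=0$. Also, $|\hat h|\le\beta|\hat d|$ gives $N_h\le C\theta^2$.

For $k\ne0$, let $a_k=2m\sin(\pi k/m)$. Then $a_k\ge4\min(k,m-k)$, so $\sum_ka_k^{-2}\le C$. For $|\lambda|\le C\theta$, the denominators in (12) equal $a_k\{1+O(\theta)\}$. Hence $\sum_{k\ne0}|\hat w^0(\omega_k)|^2\le C\theta^2$ for these $\lambda$. The Cauchy-Schwarz inequality completes (a).

For (b), put $J_k=|J(2\pi k/m)|=a_k|\hat w(2\pi k/m)|$. For $|\lambda|\le C\theta$, the second numerator in (12) equals $(\beta J_k-|\lambda|)_++O(\theta^2)$. Since $\int(\beta J_k-|\lambda|)_+^2\,d\lambda=\frac23\beta^3J_k^3$,
$$
m\|h\|_2^2=\sum_{k=1}^{m-1}\frac1{a_k^2}\Big\{\frac{\beta^3J_k^3}{3\pi}+O(\theta^4)\Big\}=\frac{\delta_T^2}{T}+O(\theta^4). \tag{13}
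$$

For (c), the map $(z,r)\mapsto z(1-r/|z|)_+$ on $\mathbb C\times[0,\infty)$ is 1-Lipschitz in each argument. So $\hat h$ is Lipschitz, and $|\hat h'|\le\beta|\hat d'|+|(\hat w^0)'|$ almost everywhere. For a sequence $a$, let $\tilde a_j=(j/m)a_j$, whose transform has modulus $|\hat a'|/m$. Then
$$N_{\tilde h}\le2\beta^2N_{\tilde d}+2N_{\tilde w^0}\le C.$$
By (a), $N_{\tilde h}=0$ almost everywhere on $|\lambda|>C\theta$. Integration gives $m\|\tilde h\|_2^2\le C\theta$. Part (a) also gives $m\|h\|_2^2\le C\theta^3$, and (c) follows. $\square$

In the setting of Theorem 3, the term $k=1$ in (4) and Lemma 1 show that $T\theta^3=O(1)$. Lemma 5 then yields
$$\theta\to0,\qquad T\theta^4\to0,\qquad Tm\|h\|_2^2\to\delta^2,\qquad\mu_T=O(T\theta^3)=O(1). \tag{14}$$
Let $X=(x_1,\dots,x_{mT})'$, and let $G$ be the $T\times mT$ matrix with entries $G_{ti}=\sqrt m\,h_{tm-i}$. It satisfies $\|G\|^2\le\sup N_h\le C\theta^2$ and $\|G\|_F^2\le Tm\|h\|_2^2$.

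*Proof of Theorem 3(a).* Define $f=(\beta\hat d-\hat h)/\hat w^0$ away from the finitely many zeros of $\hat w^0$. By (5),
$$|\beta\hat d-\hat h|=\min\{\beta|\hat d|,|\hat w^0|\},$$
so $|f|\le1$. Also, $f(-\omega)=\overline{f(\omega)}$. There is therefore a centered law $P\in\mathcal H_0$ with $f_x=f_u=1$, $f_{ux}=f$ and $\beta_1=\beta$.

Put $\eta_t=\sqrt m\{y_t-\beta(w*x)_{tm}\}$. The vector $(X,\eta/\sqrt\nu)$ is an invertible function of the data, and it is standard normal under $Q_\theta(\beta,1)$. Under $P$,
$$\eta_t=\sqrt m\{(w^0*u)_{tm}-\beta(d*x)_{tm}\}.$$
Since $\hat w^0f-\beta\hat d=-\hat h$, we have $\operatorname{Cov}_P(\eta,X)=-G$. By (11), the spectral density of $\eta$ under $P$ is
$$\sum_k\big\{|\hat h|^2+|\hat w^0|^2(1-|f|^2)\big\}(\omega_k)=1+O(\theta^2),$$
because both $|\hat h|$ and $|\hat w^0f|$ are at most $\beta|\hat d|$.

Thus $(X,\eta/\sqrt\nu)$ has covariance $I+D$ under $P$, where $\|D\|\le C\theta$ and
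$$\tfrac12\|D\|_F^2\le\|G\|_F^2+O(T\theta^4)\le\delta^2+o(1).$$
Lemma 2(c) finishes the proof. $\square$

*Proof of Theorem 3(b).* The test does not depend on the means, so take them to be zero.

*Step 1: Centering and truncation.* Let $Z_t=\sqrt m(h*x)_{tm}$ be the untruncated instrument. Let $W_t$ be either $\sqrt m(y_t-\beta_1x_t^A)$ or $\sqrt m\,x_t^A$. Under every law in $\mathcal H_0$ and under the benchmark, $\|\Sigma_W\|\le C$ and $\|\Sigma_Z\|\le C\theta^2$. We claim that, uniformly over these laws,
$$\sqrt m\sum_tz_t(W_t-\bar W)=Z'W+o_p(1). \tag{15}$$

The left side is $W'\tilde GX$, where $\tilde G$ is $G$ with its rows and columns centered. The matrix $\tilde G-G$ has rank at most two and norm at most $C\theta$. Hence $E|W'(\tilde G-G)X|\le C\theta$.

Next consider $W'(Z-GX)$. The coefficient $h_j$ is omitted from $(GX)_t$ for $n_j\le1+|j|/m$ values of $t$. The covariance $c_j=\operatorname{Cov}(W_t,x_{tm-j})$ does not depend on $t$, and $\sum_jc_j^2\le\operatorname{Var}(W_t)$ because $f_x\le1$. By the Cauchy-Schwarz inequality, Lemma 2(a) and Lemma 5(c),
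$$|E\,W'(Z-GX)|=\Big|\sum_jn_j\sqrt m\,h_jc_j\Big|\le C\sqrt\theta,$$
$$\operatorname{Var}\{W'(Z-GX)\}\le2\|\Sigma_W\|\,m\sum_jn_jh_j^2\le C\theta.$$
This proves (15).

We will also use the following bound. If $F$ is the cross-spectral density of $W$ and $Z$, and $|F|^2\le C\theta^2N_h$, then
$$|\operatorname{tr}(\Sigma_{ZW}^2)|\le\|\Sigma_{ZW}\|_F^2\le\frac T{2\pi}\int|F|^2\le C\theta^2\,Tm\|h\|_2^2\to0. \tag{16}$$

*Step 2: Size.* Take any sequence of laws in $\mathcal H_0$, and let
$$W_t=\sqrt m(y_t-\beta_1x_t^A)=\sqrt m(w^0*u)_{tm}.$$
Then $\|\Sigma_W\|\le1$, so $W'W/T$ has mean at most one and variance at most $2/T$. Hence $\beta_1\in\mathcal I$ with probability tending to one. On this event, (15) gives
$$\inf_{b\in\mathcal I}S(b)\le S(\beta_1)=Z'W+o_p(1).$$

By (11) and $|f_{ux}|\le1$, we have $|F|\le\sum_k|\hat h(\omega_k)\hat w^0(\omega_k)|$. It follows that $|EZ'W|\le\mu_T$. By Lemma 5(a), (16) applies. Since
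$$\operatorname{tr}(\Sigma_Z\Sigma_W)\le\operatorname{tr}\Sigma_Z\le Tm\|h\|_2^2,$$
we obtain $\operatorname{Var}(Z'W)\le\delta^2+o(1)$.

By Lemma 2(a), every subsequence has a further subsequence along which $Z'W-EZ'W$ converges to a centered normal law with variance at most $\delta^2$. As $\kappa_\alpha\delta>0$, the rejection probability is at most $\alpha+o(1)$.

*Step 3: Power.* Under $Q_\theta(\beta,1)$, let
$$W_t=\sqrt m(y_t-\beta x_t^A)=\sqrt m\{\beta(d*x)_{tm}+(w*u)_{tm}\}.$$
This sequence is i.i.d. with variance $1+O(\theta^2)=1+O(T^{-2/3})$. Because $d$ sums to zero, it is independent of the i.i.d. standard normal sequence $\sqrt m\,x_t^A$. Therefore
$$\frac mT\sum_tR_t(b)^2=1+O_p(T^{-1/2})+(b-\beta)\,O_p(T^{-1/2})+(b-\beta)^2\{1+o_p(1)\},$$
where the random terms do not depend on $b$. So $\beta\in\mathcal I$ with probability tending to one, and $\sup_{b\in\mathcal I}|b-\beta|=o_p(1)$.

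The function $S(b)$ is affine. By (15), its slope is $-\sum_tZ_t\sqrt m\,x_t^A+o_p(1)$. This sum has mean at most $\mu_T$ in absolute value and variance at most $2Tm\|h\|_2^2$, so it is $O_p(1)$ by (14). Consequently,
$$\inf_{b\in\mathcal I}S(b)=S(\beta)+o_p(1)=Z'W+o_p(1).$$

By (5), $\beta\hat d\,\overline{\hat h}=|\hat h|^2+|\hat h\hat w^0|$. Thus $EZ'W=Tm\|h\|_2^2+\mu_T$. Further, $\operatorname{tr}(\Sigma_Z\Sigma_W)=\{1+O(\theta^2)\}Tm\|h\|_2^2$, and (16) applies because $|F|^2\le\beta^2N_dN_h$. Lemma 2(a) gives
$$Z'W-\mu_T\xrightarrow{d}N(\delta^2,\delta^2).$$
The power therefore tends to $\Phi(\delta-\kappa_\alpha)$. $\square$

*Proof of Theorem 3(c).* For these weights, $m^2(w_{j-1}-w_j)=\theta+O(\theta^2)$ uniformly in $j$ and $m$. Hence, for $k=1,\dots,m-1$,
$$J(2\pi k/m)=m\sum_{j=1}^{m-1}(w_{j-1}-w_j)(1-e^{-2\pi\iota jk/m})=\theta+O(\theta^2).$$
The identity $\sum_{k=1}^{m-1}\csc^2(\pi k/m)=(m^2-1)/3$ gives $\sum_ka_k^{-2}=(1-m^{-2})/12$. Substituting both expressions into (13) and using $T\theta^4\to0$ proves the formula. $\square$

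## References

Anderson, B. D. O., Deistler, M., Felsenstein, E., Funovits, B., Koelbl, L., and Zamani, M. (2016). Multivariate AR systems and mixed frequency data: G-identifiability and estimation. *Econometric Theory*, 32, 793–826.

Andreou, E., Ghysels, E., and Kourtellos, A. (2010). Regression models with mixed sampling frequencies. *Journal of Econometrics*, 158, 246–261.

Armstrong, T. B., and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86, 655–683.

Cannon, M. (1976). Blind deconvolution of spatially invariant image blurs with phase. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 24, 58–63.

del Barrio Castro, T., Rodrigues, P. M. M., and Taylor, A. M. R. (2019). Temporal aggregation of seasonally near-integrated processes. Essex Finance Centre Working Paper 43.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 238–270.

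Geweke, J. (1978). Temporal aggregation in the multiple regression model. *Econometrica*, 46, 643–661.

Ghysels, E., Santa-Clara, P., and Valkanov, R. (2004). The MIDAS touch: Mixed data sampling regression models. Working paper.

Groenvik, H., and Rho, Y. (2018). A self-normalizing approach to the specification test of mixed-frequency models. *Communications in Statistics - Theory and Methods*, 47, 1913–1922.

Liu, Y., and Rho, Y. (2018). On the choice of instruments in mixed frequency specification tests. arXiv:1809.05503.

Miller, J. I. (2018). Simple robust tests for the specification of high-frequency predictors of a low-frequency series. *Econometrics and Statistics*, 5, 45–66.

Politis, D. N., and Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation. *Journal of Time Series Analysis*, 16, 67–103.

Sims, C. A. (1971). Discrete approximations to continuous time distributed lags in econometrics. *Econometrica*, 39, 545–563.
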